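# Lifting the heat flow from marginals to trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of trajectory inference of Lavenant, Zhang, Kim and Schiebinger smooths all temporal marginals of a process by the heat flow, while controlling its entropy relative to Wiener measure. On a torus this can be done to each trajectory separately, by a random translation. We ask on which compact manifolds it can be done trajectory by trajectory, and prove that these are exactly the manifolds of nonnegative Ricci curvature. On them we construct a reversible Markov semigroup on path space that acts as the heat flow on every marginal and contracts entropy at the optimal rate. On all other manifolds, every such smoothing at a small scale produces infinite entropy. For any smooth positive noise kernel, we find the threshold diffusivity at which the entropy can be kept finite. The construction also gives a Brownian motion with two time parameters, which exists if and only if the Ricci curvature is nonnegative. More parameters force lower bounds on sectional curvature.

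## 1. Introduction

Sequencing a cell destroys it, so a time course of single-cell data records the marginals of a process and none of its trajectories. Lavenant, Zhang, Kim and Schiebinger [15] showed that a diffusion with gradient drift can nevertheless be recovered, by minimizing entropy over laws on paths.

Snapshots are blurred by measurement, and the analysis in [15] blurs them on purpose. It is tempting to regard blurred snapshots as snapshots of blurred trajectories. We determine when this picture is compatible with the entropy on which the theory is built.

### 1.1 Mathematical setup

Let $\mathcal X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$, with normalized volume $\mathrm{vol}$. Put $\Omega=C([0,1],\mathcal X)$, and write $\mathbf R_t$ for the marginal at time $t$ of a law $\mathbf R$ on $\Omega$. Let $\mathbf W^\sigma$ be the law of the diffusion generated by $\frac{\sigma^2}2\Delta$ and started from $\mathrm{vol}$, where $\sigma>0$. Relative entropy is denoted by $\mathrm H$.

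The ground truth in [15] is the law $\mathbf P$ of
$$\mathrm dX_t=-\nabla\Psi(t,X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\tag{1.1}$$
with $\Psi$ smooth and $\mathrm H(\mathbf P_0|\mathrm{vol})<\infty$. The formula for its density [15, Proposition 2.11] shows that $\mathrm H(\mathbf P|\mathbf W^\sigma)<\infty$ and that $\mathbf P_t$ has full support for $t>0$.

Let $\Phi_s=e^{s\Delta}$ be the heat flow, with kernel $p_s$ relative to $\mathrm{vol}$. For $\mathbf R$ of finite entropy, let $\mathcal G_s(\mathbf R)$ be the law of least entropy with marginals $\Phi_s\mathbf R_t$. A central estimate of [15] (Propositions 2.16 and 2.18) states that if $\mathrm{Ric}\ge K$, then
$$\mathrm H(\mathcal G_s(\mathbf R)|\mathbf W^\sigma)\le e^{-2Ks}\,\mathrm H(\mathbf R|\mathbf W^\sigma).\tag{1.2}$$

### 1.2 Smoothing goal

The operator $\mathcal G_s$ discards the trajectories of $\mathbf R$ and solves a variational problem. On a flat torus one can instead add a single random vector to the whole trajectory, as Baradat and Monsaingeon do [3]. Remark 2.19 of [15] suggests that a version of this on manifolds would involve parallel transport. We ask the prior question: **on which manifolds can the smoothing be applied to one trajectory at a time, by any rule at all?**

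**Definition 1.1.** A *channel* is an operator $\Theta f(x)=\int\theta(x,y)f(y)\,\mathrm{vol}(\mathrm dy)$, with $\theta$ smooth and positive and $\Theta1=1$. A *lift* of $\Theta$ is a Markov kernel $\mathcal S$ from $\Omega$ to $\Omega$ such that, for every $t$,
$$\mathcal S(\omega,\cdot)_t=\theta(\omega_t,\cdot)\,\mathrm{vol}\qquad\text{for }\mathbf W^\sigma\text{-a.e. }\omega .$$

Write $\mathbf R\mathcal S$ for the law of the output when the input has law $\mathbf R$. Then $\mathcal S$ lifts $\Phi_s$ exactly when $(\mathbf R\mathcal S)_t=\Phi_s\mathbf R_t$ for all $t$ and all $\mathbf R$ of finite entropy. A lift may use the entire input path and any amount of extra randomness.

### 1.3 Summary of contribution

#### 1.3.1 A curvature criterion

**Theorem 1.2 (see Theorems 2.1 and 2.2).** *If $\mathrm{Ric}\ge K\ge0$, the heat flow lifts to a $\mathbf W^\sigma$-reversible semigroup $\mathcal S_s$ satisfying*
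$$\mathrm H(\mathbf R\mathcal S_s|\mathbf W^\sigma)\le e^{-2Ks}\,\mathrm H(\mathbf R|\mathbf W^\sigma).$$
*If the Ricci curvature is negative in some direction at some point, then for all small $s$ every lift $\mathcal S$ of $\Phi_s$ has $\mathrm H(\mathbf P\mathcal S|\mathbf W^\sigma)=\infty$.*

Thus (1.2), which holds for either sign of $K$, has a pathwise explanation only in nonnegative curvature. The rate $2K$ is optimal (Proposition 2.3).

The intuition is as follows. Moving nearby points of a trajectory with parallel noise shrinks its increments at the rate $\mathrm{Ric}$. In positive curvature the trajectory loses quadratic variation, and fresh noise can restore it. In negative curvature it gains quadratic variation, which added noise cannot remove.

#### 1.3.2 The price of negative curvature

One may allow the output to have a different diffusivity $\tau^2$. For every channel we identify a constant $\Lambda(\Theta)$ such that finite entropy relative to $\mathbf W^\tau$ is attainable when $\tau>\Lambda(\Theta)\sigma$ and impossible when $\tau<\Lambda(\Theta)\sigma$ (Theorem 2.4). It is the best constant in a gradient estimate for the trace norm.

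#### 1.3.3 Brownian motion with several time parameters

Running $\mathcal S_s$ at equilibrium gives a random surface $Z_{s,t}$ that is a reversible Brownian motion in each variable. Such a surface exists if and only if $\mathrm{Ric}\ge0$, and the Bakry–Émery expression $\Gamma_2(f)$ is the rescaled mean square of the rectangular increments of $f(Z)$. A third parameter cannot always be added: it is impossible on a Ricci-flat K3 surface. Having arbitrarily many parameters forces nonnegative sectional curvature (Theorem 2.5).

### 1.4 Organization of the article

Section 2 contains the statements and proofs, and Section 3 discusses what remains open. The classical facts we use are stated in Appendix A as (A1)–(A5).

### 1.5 Related work

**Smoothing laws on paths.** The closest results are the construction on the torus [3] and the estimate (1.2). Later work on trajectory inference, such as [6, 23], concerns algorithms and stability of the estimator.

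Arnaudon, Coulibaly and Thalmaier [1] move all points of a $C^1$ curve by Brownian motions, with the tangent following damped parallel transport. This corresponds to $\sigma=0$, where there is no quadratic variation to preserve and no sign condition. For two points, Pascu and Popescu [19] offset the contraction due to positive curvature in order to keep their distance fixed.

**Analysis on path space.** Driver and Röckner [7] and Norris [18] construct curved versions of the Ornstein–Uhlenbeck process on Wiener space, and [18] also treats the Brownian sheet issued from a point. Even in flat space, these are not lifts of the heat flow that preserve Wiener measure.

Our Dirichlet form uses a discrete version of the damped gradient of Fang and Malliavin [8], and our logarithmic Sobolev inequality follows the martingale method of [5, 11]. The new ingredient is the choice of weights in the form, which makes every $X_t$ evolve autonomously. Naber [17] characterizes two-sided Ricci bounds by inequalities on path space.

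**Curvature and couplings.** Lower Ricci bounds are equivalent to gradient estimates and to Wasserstein contraction [20]. Theorem 2.4 is in the spirit of Kuwada's duality [14], and its proof uses the continuity equation for $x\mapsto\theta(x,\cdot)$, as in [9]. The joint diffusion in that proof is an intertwining in the sense of Rogers and Pitman [21]. The iterated gradients $\Gamma_n$ were studied by Ledoux [13]. The idea of detecting sectional curvature with high powers of $x_1+ix_2$ comes from Bettiol and Mendes [4].

## 2. Theoretical results: a curvature criterion for smoothing trajectories

**Setting and notations.** Let $K_0$ be the minimum of $\mathrm{Ric}(e,e)$ over unit tangent vectors. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the singular values. For a channel $\Theta$, let $\Lambda(\Theta)$ be the least constant such that
$$\|\mathrm d(\Theta F)\|_1\le\Lambda(\Theta)\;\Theta\big(\|\mathrm dF\|_1\big)\quad\text{on }\mathcal X,\qquad\text{for all smooth }F:\mathcal X\to\mathbb R^d.\tag{2.1}$$

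A *Brownian field with $n$ parameters* is a continuous random map $Z:[0,1]^n\to\mathcal X$, with each $Z_u$ of law $\mathrm{vol}$, that has the following property. Whenever $u'$ is obtained from $u$ by adding $r\ne0$ to its $k$-th coordinate,
$$\mathrm{Law}\big(Z_{u'}\,\big|\,Z_v:\ r(v_k-u_k)\le0\big)=p_{|r|}(Z_u,\cdot)\,\mathrm{vol}.\tag{2.2}$$
Both signs of $r$ are allowed. For $n=1$ this is reversible Brownian motion.

Finally, set $\Gamma_0(f,g)=fg$ and $2\Gamma_{n+1}(f,g)=\Delta\Gamma_n(f,g)-\Gamma_n(\Delta f,g)-\Gamma_n(f,\Delta g)$. By induction,
$$2^n\Gamma_n(f,g)=\sum_{a+b+c=n}\frac{(-1)^{b+c}\,n!}{a!\,b!\,c!}\,\Delta^a\big(\Delta^bf\,\Delta^cg\big).\tag{2.3}$$

**Statement of the results.** The main theorem answers the question of Section 1.2.

**Theorem 2.1.** *Fix $\sigma>0$ and a law $\mathbf P$ as in (1.1). The following are equivalent.*

- *(a) $\mathrm{Ric}\ge0$.*
- *(b) For every $s>0$, $\Phi_s$ has a lift that preserves $\mathbf W^\sigma$.*
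- *(c) For arbitrarily small $s>0$, $\Phi_s$ has a lift $\mathcal S$ with $\mathrm H(\mathbf P\mathcal S|\mathbf W^\sigma)<\infty$.*
- *(d) $\mathcal X$ carries a Brownian field with two parameters.*

It follows from the more precise statements below.

**Theorem 2.2.** *Assume $\mathrm{Ric}\ge K\ge0$. There are Markov kernels $\mathcal S_s$ on $\Omega$, forming a strongly continuous symmetric semigroup on $L^2(\mathbf W^\sigma)$, such that for $s>0$:*

- *(i) $\mathcal S_s$ lifts $\Phi_s$ and preserves $\mathbf W^\sigma$;*
- *(ii) for every closed interval $I\subset[0,1]$, $\mathcal S_s$ commutes with conditional expectation given $(X_t)_{t\in I}$;*
- *(iii) $\mathrm H(\mathbf R\mathcal S_s|\mathbf W^\sigma)\le e^{-2Ks}\,\mathrm H(\mathbf R|\mathbf W^\sigma)$ for every $\mathbf R$.*

**Proposition 2.3.** *Let $K\in\mathbb R$. If (1.2) holds for all $s>0$ and all $\mathbf R$ of finite entropy, then $\mathrm{Ric}\ge K$. In particular, no family of lifts satisfies (iii) with $K>K_0$.*

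**Theorem 2.4.** *Let $\Theta$ be a channel and $\tau>0$.*

- *(i) Suppose that $\mathrm H(\mathbf R|\mathbf W^\sigma)<\infty$ and that $\int_0^1\mathbf R_t\,\mathrm dt$ has full support. If $\tau<\Lambda(\Theta)\sigma$, then every lift $\mathcal S$ of $\Theta$ has $\mathrm H(\mathbf R\mathcal S|\mathbf W^\tau)=\infty$.*
- *(ii) If $\tau>\Lambda(\Theta)\sigma$, there are a lift $\mathcal S$ of $\Theta$ and $C<\infty$ such that $\mathrm H(\mathbf R\mathcal S|\mathbf W^\tau)\le2\,\mathrm H(\mathbf R|\mathbf W^\sigma)+C$ for every $\mathbf R$.*
- *(iii) $\Lambda(\Phi_s)\le e^{-K_0s}$ for all $s>0$, and $\Lambda(\Phi_s)=1-K_0s+O(s^2)$ as $s\to0$.*

**Theorem 2.5.** *If $\mathrm{Ric}\ge0$, then $\mathcal X$ carries a Brownian field with two parameters. If $\mathcal X$ carries a Brownian field with $n\ge2$ parameters, then $\Gamma_n(f,f)\ge0$ for all smooth $f$, and every orthonormal pair of tangent vectors satisfies*
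$$\mathrm{Ric}(e_1,e_1)+\mathrm{Ric}(e_2,e_2)+\tfrac43(n-2)\sec(e_1,e_2)\ge0.\tag{2.4}$$

*Remark.* On a round sphere, a random rotation of the whole path lifts the heat flow. It fixes every rotation-invariant law, so it does not give (iii) with $K>0$. Theorem 2.2 therefore needs a different construction even there.

*Remark.* On a Ricci-flat manifold, (2.4) with $n=3$ gives $\sec\ge0$, and hence flatness. On any manifold, letting $n\to\infty$ in (2.4) gives $\sec\ge0$.

**Proof of Theorem 2.1.** Theorem 2.2 gives (a)⇒(b), and data processing (A1) gives (b)⇒(c). Under (c), Theorem 2.4 with $\tau=\sigma$ gives $1\ge\Lambda(\Phi_s)=1-K_0s+O(s^2)$ along a sequence $s\to0$, so $K_0\ge0$. Finally, (a)⇔(d) follows from Theorem 2.5, since $\Gamma_2\ge0$ implies $\mathrm{Ric}\ge0$ by (A3). ∎

### 2.1 Preliminaries for the proof of Theorem 2.2

In this subsection and the next, $\mathrm{Ric}\ge K\ge0$ and $\mathbb E$ is expectation under $\mathbf W^\sigma$.

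**A quadratic form on cylinder functions.** Let $\mathcal C$ be the space of smooth functions of $(X_{t_0},\dots,X_{t_n})$, where $\pi=\{t_0<\dots<t_n\}$ ranges over finite subsets of $[0,1]$. Write $x_i=X_{t_i}$ and $s_i=\sigma^2(t_i-t_{i-1})/2$. The vector $(x_0,\dots,x_n)$ has density $\prod_ip_{s_i}(x_{i-1},x_i)$.

Let $\vec p_s$ be the heat kernel on vector fields (A2), and put
$$A_i=\frac{\vec p_{s_i}(x_{i-1},x_i)}{p_{s_i}(x_{i-1},x_i)}:T_{x_i}\mathcal X\to T_{x_{i-1}}\mathcal X,\qquad\text{so that }\|A_i\|\le e^{-Ks_i}.$$
Define $M_{ii}=\mathrm{Id}$, and for $i<j$ define $M_{ij}=A_{i+1}\cdots A_j$ and $M_{ji}=M_{ij}^*$. With $\nabla_j$ the gradient in $x_j$, set
$$B_iG=\sum_jM_{ij}\nabla_jG,\qquad D_iG=\sum_{j\ge i}M_{ij}\nabla_jG,$$
$$\mathcal Q^\pi(F,G)=\sum_i\langle\nabla_iF,B_iG\rangle,\qquad\mathcal E(F,G)=\mathbb E\,\mathcal Q^\pi(F,G).$$
Both $\mathcal Q^\pi$ and $\mathcal E$ are symmetric.

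**Lemma 2.6.** *The number $\mathcal E(F,G)$ does not depend on the set $\pi$ used to represent $F$ and $G$. Moreover,*
$$\mathcal Q^\pi(G,G)\ge|D_0G|^2+\sum_{i=1}^n(1-e^{-2Ks_i})\,|D_iG|^2\ge0.\tag{2.5}$$

*Proof.* Suppose that neither function depends on $x_k$, and take $i,j\ne k$. The product of $M_{ij}$ with the density is a product of vector kernels on the edges between $i$ and $j$ and scalar kernels on the other edges. If $0<k<n$, the two edges at $k$ are of the same type, and integrating out $x_k$ merges them by the semigroup property. If $k$ is an endpoint, its edge is scalar and integrates to one. So $t_k$ may be removed from $\pi$.

For $i<n$ we have $D_iG=\nabla_iG+A_{i+1}D_{i+1}G$, and hence
$$|D_iG|^2-|A_{i+1}D_{i+1}G|^2=|\nabla_iG|^2+2\sum_{j>i}\langle\nabla_iG,M_{ij}\nabla_jG\rangle .$$
Summing, and using $D_nG=\nabla_nG$, gives
$$\mathcal Q^\pi(G,G)=\sum_{i\ge0}|D_iG|^2-\sum_{i\ge1}|A_iD_iG|^2 .$$
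The bound on $\|A_i\|$ yields (2.5). ∎

**Conditioning on an interval of times.** For $a\le b$, let $\mathbb E_{ab}$ be conditional expectation given $x_a,\dots,x_b$. It preserves smoothness.

**Lemma 2.7.** *For smooth $G$ and $a\le l\le b$,*
$$\nabla_b\,\mathbb E_{0b}G=\mathbb E_{0b}\,D_bG,\qquad B_l\,\mathbb E_{ab}G=\mathbb E_{ab}\,B_lG.\tag{2.6}$$

*Proof.* Put $G_b=\mathbb E_{0b}G$. The conditional law of the later variables depends only on $x_b$, so $\nabla_jG_b=\mathbb E_{0b}\nabla_jG$ for $j<b$.

The first identity is trivial for $b=n$. For $b<n$,
$$G_b=\Phi_{s_{b+1}}\big[G_{b+1}(x_0,\dots,x_b,\cdot)\big](x_b).$$
We differentiate in both occurrences of $x_b$ and use (A2) and downward induction:
$$\nabla_bG_b=\mathbb E_{0b}\big[\nabla_bG_{b+1}+A_{b+1}\nabla_{b+1}G_{b+1}\big]=\mathbb E_{0b}\big[\nabla_bG+A_{b+1}D_{b+1}G\big].$$
This is the first identity.

Since $M_{lb}M_{bj}=M_{lj}$ for $l\le b\le j$, it follows that
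$$B_lG_b=\mathbb E_{0b}\Big[\sum_{j<b}M_{lj}\nabla_jG+M_{lb}D_bG\Big]=\mathbb E_{0b}B_lG .$$
By symmetry of the two kernels, the density and the maps $M_{ij}$ keep their form when the order of the variables is reversed. Hence $B_l$ also commutes with $\mathbb E_{an}$. The Markov property gives $\mathbb E_{ab}=\mathbb E_{an}\mathbb E_{0b}$, which completes the proof. ∎

**Integration by parts.** The next lemma shows that the generator contains no derivative of the maps $M_{ij}$. This is what allows $\pi$ to be refined indefinitely.

**Lemma 2.8.** *We have $\mathcal E(F,G)=-\mathbb E[G\,\mathcal L^\pi F]$, where*
$$\mathcal L^\pi F=\sum_l\Delta_lF+\sum_{l\ne j}\mathrm{tr}\big(M_{lj}\nabla_j\nabla_lF\big),\tag{2.7}$$
*and the mixed derivative $\nabla_j\nabla_lF$ is viewed as a map $T_{x_l}\mathcal X\to T_{x_j}\mathcal X$.*

*Proof.* For a smooth vector field $V$, the operator $\partial_{l,V}G=\langle V(x_l),B_lG\rangle$ obeys the Leibniz rule. By (2.6) with $a=l=b$,
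$$\mathbb E[\partial_{l,V}G]=\int\langle V,\nabla\mathbb E_{ll}G\rangle\,\mathrm{dvol}=-\mathbb E[G\operatorname{div}V(x_l)].\tag{2.8}$$
Using local frames and a partition of unity, choose finitely many vector fields with $\sum_\alpha V_\alpha\otimes V_\alpha=\mathrm{Id}$. Put $F_{l\alpha}=\langle V_\alpha(x_l),\nabla_lF\rangle$, so that $\mathcal Q^\pi(F,G)=\sum_{l,\alpha}F_{l\alpha}\,\partial_{l,V_\alpha}G$. Applying (2.8) to $F_{l\alpha}G$ gives
$$\mathcal E(F,G)=-\mathbb E\Big[G\sum_{l,\alpha}\big(\partial_{l,V_\alpha}F_{l\alpha}+F_{l\alpha}\operatorname{div}V_\alpha(x_l)\big)\Big].$$
For each $l$, the derivatives in $x_l$ and the divergence terms add up to $\operatorname{div}_l\sum_\alpha F_{l\alpha}V_\alpha=\Delta_lF$. The derivatives in $x_j$, $j\ne l$, give the traces in (2.7). ∎

### 2.2 Proof of Theorem 2.2

**Construction.** Fix $F\in\mathcal C$. Only the times on which $F$ depends contribute to (2.7), and $\|M_{lj}\|\le1$. So $\mathcal L^\pi F$ is bounded by a constant $C_F$ independent of $\pi$, and
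$$|\mathcal E(F,G)|\le C_F\|G\|_{L^2}\qquad\text{for all }G\in\mathcal C.$$
Thus $\mathcal E$ is the form of a densely defined nonnegative symmetric operator, and is therefore closable. Also $\mathcal E(1,1)=0$, and $\mathcal Q^\pi(\phi(F),\phi(F))=\phi'(F)^2\mathcal Q^\pi(F,F)$ for smooth $\phi$. By (A4), the closure of $\mathcal E$ generates symmetric Markov kernels $\mathcal S_s$ that preserve $\mathbf W^\sigma$.

**Proof of (i).** Let $\Delta f=-\lambda f$ and $F=f(X_t)$. Lemma 2.8 gives $\mathcal E(F,G)=\lambda\,\mathbb E[FG]$ for $G\in\mathcal C$, and hence for $G$ in the domain of the closure. So $\mathcal S_sF=e^{-\lambda s}F$. Eigenfunctions span a dense subspace of $C(\mathcal X)$, and therefore $\mathcal S_s[f(X_t)]=(\Phi_sf)(X_t)$ for all continuous $f$.

**Proof of (ii).** Let $\mathbb E_I$ be the conditional expectation. Add the endpoints of $I$ to $\pi$, so that $\mathbb E_I$ acts as some $\mathbb E_{ab}$. It maps $\mathcal C$ to itself. The gradient $\nabla_l\mathbb E_IF$ vanishes unless $a\le l\le b$, and depends only on $x_a,\dots,x_b$. So (2.6) and symmetry give
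$$\mathcal E(\mathbb E_IF,G)=\mathcal E(\mathbb E_IF,\mathbb E_IG)=\mathcal E(F,\mathbb E_IG).$$
Thus $\mathbb E_I$ is an orthogonal projection for the inner product $\mathcal E+\langle\cdot,\cdot\rangle_{L^2}$, and these identities extend to the closure. It follows that $\mathbb E_I$ commutes with the resolvent, and hence with $\mathcal S_s$.

**Proof of (iii).** For $K=0$ this is data processing. Let $K>0$, take a positive $G\in\mathcal C$, and put $G_i=\mathbb E_{0i}G$. With $\mathrm{Ent}$ as in (A3), telescoping gives
$$\mathrm{Ent}_{\mathbf W^\sigma}(G)=\mathrm{Ent}_{\mathrm{vol}}(G_0)+\sum_{i=1}^n\mathbb E\,\mathrm{Ent}_{p_{s_i}(x_{i-1},\cdot)}\big(G_i(x_0,\dots,x_{i-1},\cdot)\big).$$
By (2.6) and Cauchy–Schwarz, $|\nabla_iG_i|^2/G_i\le\mathbb E_{0i}[|D_iG|^2/G]$. The logarithmic Sobolev inequalities in (A3), followed by (2.5), then yield
$$\mathrm{Ent}_{\mathbf W^\sigma}(G)\le\frac1{2K}\,\mathbb E\,\frac{|D_0G|^2+\sum_{i\ge1}(1-e^{-2Ks_i})|D_iG|^2}{G}\le\frac1{2K}\,\mathbb E\,\frac{\mathcal Q^\pi(G,G)}G .$$
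Taking $G=F^2+\varepsilon$ and letting $\varepsilon\to0$ gives $\mathrm{Ent}_{\mathbf W^\sigma}(F^2)\le\frac2K\mathcal E(F,F)$ on $\mathcal C$. If $\mathbf R$ has density $\varrho$, then by symmetry $\mathbf R\mathcal S_s$ has density $\mathcal S_s\varrho$. Now (iii) follows from (A4). ∎

### 2.3 Proof of Proposition 2.3

We test (1.2) on rapidly oscillating marginals. Fix $s>0$, a smooth $f$ and a smooth positive probability density $\mu$. With all spatial integrals taken against $\mathrm{vol}$, put
$$c=e^{-2Ks},\qquad u=\Phi_sf,\qquad a=\int|\nabla u|^2\mu,\qquad b=\int\Phi_s(|\nabla f|^2)\,\mu .$$
For large $N$, the densities $\rho_t=\mu-N^{-1}\sin(N^2t)\operatorname{div}(\mu\nabla u)$ are positive. They are the marginals of the diffusion $\mathbf R$ started from $\mu$ with drift
$$N\cos(N^2t)\,\frac{\mu}{\rho_t}\nabla u+\frac{\sigma^2}2\nabla\log\rho_t .$$
By Girsanov's theorem, $\sigma^2\mathrm H(\mathbf R|\mathbf W^\sigma)=\frac14N^2a+o(N^2)$.

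Let $\mathbf R'$ be any law with marginals $\rho'_t=\Phi_s\rho_t$. Put $\varphi(t,x)=cN\cos(N^2t)f(x)$ and
$$U=\varphi(1,X_1)-\varphi(0,X_0)-\int_0^1\Big(\partial_t\varphi+\tfrac12|\nabla\varphi|^2+\tfrac{\sigma^2}2\Delta\varphi\Big)(t,X_t)\,\mathrm dt .$$
Under $\mathbf W^\sigma$, the variable $e^{U/\sigma^2}$ is the terminal value of an exponential martingale and has mean one. By (A1) and an integration by parts in time,
$$\sigma^2\mathrm H(\mathbf R'|\mathbf W^\sigma)\ge\int_0^1\!\!\int\Big(\varphi\,\partial_t\rho'_t-\big(\tfrac12|\nabla\varphi|^2+\tfrac{\sigma^2}2\Delta\varphi\big)\rho'_t\Big)\,\mathrm dt=N^2\Big(\frac{ca}2-\frac{c^2b}4\Big)+o(N^2).$$
Hence (1.2) gives $2ca-c^2b\le ca$, that is, $a\le cb$. Since $\mu$ is arbitrary, $|\nabla\Phi_sf|^2\le e^{-2Ks}\Phi_s(|\nabla f|^2)$ everywhere. Comparing with (A.1) as $s\to0$ gives $K_0\ge K$. ∎

### 2.4 Proof of Theorem 2.4

A lift may anticipate, so its input and output need not be semimartingales in a common filtration. We will use only the quadratic variation of each one separately.

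Embed $\mathcal X$ isometrically in $\mathbb R^q$. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal X$, and extend differentials by zero on normal vectors. For $h\in\{2^{-1},2^{-2},\dots\}$, put $t_i=ih$, $\delta_iX=X_{t_{i+1}}-X_{t_i}$ and $V_h(X)=\sum_i|\delta_iX|^2$.

**Lemma 2.9.** *Let $\mathrm H(\mathbf R|\mathbf W^\sigma)<\infty$. The variables $V_h(X)$ are uniformly integrable under $\mathbf R$. Moreover, $\mathbf R$-almost surely, and simultaneously for all continuous $t\mapsto N_t\in\mathbb R^{q\times q}$,*
$$\sum_i\langle\delta_iX,N_{t_i}\delta_iX\rangle\longrightarrow\sigma^2\int_0^1\mathrm{tr}(N_t\Pi_{X_t})\,\mathrm dt\qquad\text{as }h\to0 .$$

*Proof.* Under $\mathbf W^\sigma$, $X$ is an Itô process with bounded drift and bracket $\langle X\rangle_t=\sigma^2\int_0^t\Pi_{X_r}\,\mathrm dr$. For dyadic $t$, the difference $\sum_{t_i<t}\delta_iX\otimes\delta_iX-\langle X\rangle_t$ has second moment $O(h)$, so it tends to zero almost surely. Thus the positive semidefinite matrix measures with mass $\delta_iX\otimes\delta_iX$ at $t_i$ almost surely converge weakly to $\mathrm d\langle X\rangle_t$. This gives the limit, since $\mathbf R\ll\mathbf W^\sigma$.

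Bounded drift and bounded bracket density give Gaussian tails for the increments. So there are $c,C>0$ such that the conditional mean of $e^{c|\delta_iX|^2/h}$, given the past at $t_i$, is at most $e^{cC}$. There are $1/h$ increments, so $\mathbb E_{\mathbf W^\sigma}e^{c(V_h-C)_+/h}\le2$. By (A1),
$$\mathbb E_{\mathbf R}(V_h-C)_+\le\frac hc\big(\mathrm H(\mathbf R|\mathbf W^\sigma)+\log2\big)\longrightarrow0,$$
which implies uniform integrability. ∎

**Proof of (i).** Suppose that $\mathrm H(\mathbf R\mathcal S|\mathbf W^\tau)<\infty$. Draw $X$ from $\mathbf R$ and then $Y$ from $\mathcal S(X,\cdot)$. Lemma 2.9 applies to $X$, and to $Y$ with $\tau$ in place of $\sigma$. Take a smooth $F:\mathcal X\to\mathbb R^d$ and a continuous field of linear maps $U(x):\mathbb R^d\to T_x\mathcal X$. Set
$$\Sigma_h=\sum_i\big\langle\delta_iX,\;U(X_{t_i})\big(F(Y_{t_{i+1}})-F(Y_{t_i})\big)\big\rangle,\qquad\bar\rho=\int_0^1\mathbf R_t\,\mathrm dt .$$

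By the lift property, conditioning on $X$ replaces each $F(Y_t)$ by $\Theta F(X_t)$. The resulting sum is bounded by a multiple of $V_h(X)$. Taylor's formula and Lemma 2.9 give
$$\lim_{h\to0}\mathbb E\,\Sigma_h=\sigma^2\int\mathrm{tr}\big(U\,\mathrm d(\Theta F)\big)\,\mathrm d\bar\rho.\tag{2.9}$$

For an upper bound, put $N_t=U(X_t)\,\mathrm dF(Y_t)$. Then $\Sigma_h$ differs from $\sum_i\langle\delta_iX,N_{t_i}\delta_iY\rangle$ by at most $C\max_i|\delta_iX|\,V_h(Y)$, which tends to zero almost surely. The singular value decomposition gives
$$\langle\xi,N\eta\rangle\le\frac\tau{2\sigma}\big\langle\xi,(NN^*)^{1/2}\xi\big\rangle+\frac\sigma{2\tau}\big\langle\eta,(N^*N)^{1/2}\eta\big\rangle .$$
Applying Lemma 2.9 to $X$ and to $Y$ shows that $\limsup_h\Sigma_h\le\sigma\tau\int_0^1\|N_t\|_1\,\mathrm dt$ almost surely.

Since $|\Sigma_h|\le C(V_h(X)+V_h(Y))$, uniform integrability lets us take expectations. Using $\|N_t\|_1\le\|U(X_t)\|\,\|\mathrm dF(Y_t)\|_1$ and the lift property again, we get
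$$\lim_{h\to0}\mathbb E\,\Sigma_h\le\sigma\tau\int\|U\|\;\Theta(\|\mathrm dF\|_1)\,\mathrm d\bar\rho.\tag{2.10}$$

Given $x$, choose $U$ with $\|U(x)\|\le1$ and $\mathrm{tr}(U\,\mathrm d(\Theta F))(x)=\|\mathrm d(\Theta F)(x)\|_1$. Multiply it by bump functions concentrating at $x$. As $\bar\rho$ has full support, (2.9) and (2.10) give
$$\sigma\|\mathrm d(\Theta F)(x)\|_1\le\tau\,\Theta(\|\mathrm dF\|_1)(x).$$
Hence $\Lambda(\Theta)\sigma\le\tau$. ∎

For the converse we first dualize (2.1).

**Lemma 2.10.** *If $L>\Lambda(\Theta)$, there is a smooth field of maps $A(x,y):T_y\mathcal X\to T_x\mathcal X$ with $\|A\|<L$ such that, for all smooth $f$,*
$$\nabla\Theta f(x)=\int\theta(x,y)\,A(x,y)\nabla f(y)\,\mathrm{vol}(\mathrm dy).\tag{2.11}$$

*Proof.* Write $\Lambda=\Lambda(\Theta)$. In terms of $J=\theta A$, equation (2.11) reads $\operatorname{div}_yJ+\nabla_x\theta=0$.

Fix $x$ and identify $T_x\mathcal X$ with $\mathbb R^d$. By (2.1), the functional $\mathrm dF\mapsto\mathrm{tr}\,\mathrm d(\Theta F)(x)$ is bounded by $\Lambda\int\theta(x,\cdot)\|\mathrm dF\|_1\,\mathrm{dvol}$. The operator norm is dual to the trace norm. So the Hahn–Banach theorem gives a measurable weak solution $J$ at this $x$, with $\|J\|\le\Lambda\,\theta(x,\cdot)$.

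The field $J_r(y)=\int J(z)\,\vec p_r(z,y)\,\mathrm{vol}(\mathrm dz)$ is smooth. By (A2),
$$\|J_r\|\le\Lambda e^{-K_0r}\,\Phi_r[\theta(x,\cdot)],\qquad\operatorname{div}J_r=-\Phi_r[\nabla_x\theta(x,\cdot)] .$$
Given $\varepsilon>0$, a small $r$ therefore provides a smooth field satisfying, for all $y$,
$$\|J\|<(\Lambda+\varepsilon)\,\theta,\qquad|\operatorname{div}_yJ+\nabla_x\theta|<\varepsilon .$$
In a local orthonormal frame, these inequalities persist near $x$. They are convex in $J$ and involve no $x$-derivative of $J$. A partition of unity in $x$ thus gives a smooth $J$ satisfying them on $\mathcal X^2$.

The defect $\beta=\operatorname{div}_yJ+\nabla_x\theta$ has mean zero in $y$, so $J-\mathrm d_y\Delta_y^{-1}\beta$ is a smooth exact solution. By elliptic regularity, the correction is uniformly $O(\varepsilon)$. Divide by $\theta$ and take $\varepsilon$ small. ∎

**Proof of (ii).** Take $A$ from Lemma 2.10 with $L=\tau/\sigma$, and put $\nu=\theta\,\mathrm{vol}\otimes\mathrm{vol}$. Let $\mathcal M$ be the $\nu$-symmetric diffusion operator on $\mathcal X^2$ with quadratic form
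$$\frac12\int\Big(\sigma^2|\nabla_xG+A\nabla_yG|^2+\tau^2|\nabla_yG|^2-\sigma^2|A\nabla_yG|^2\Big)\,\mathrm d\nu .$$
It has smooth coefficients, and it is elliptic because $\sigma\|A\|<\tau$. Let $(X,Y)$ be its stationary diffusion.

For smooth $G$, put $\bar G(x)=\int\theta(x,y)G(x,y)\,\mathrm{vol}(\mathrm dy)$. By (2.11),
$$\nabla\bar G=\int\theta\,(\nabla_xG+A\nabla_yG)\,\mathrm{vol}(\mathrm dy).$$
So if $u$ depends only on $x$, the bilinear form at $(u,G)$ equals
$$\frac{\sigma^2}2\int\langle\nabla u,\nabla\bar G\rangle\,\mathrm{dvol}=-\frac{\sigma^2}2\int G\,\Delta u\,\mathrm d\nu .$$
Thus $\mathcal Mu=\frac{\sigma^2}2\Delta u$, and $X$ has law $\mathbf W^\sigma$.

By the Markov property and reversibility, given $(X_t,Y_t)$, the future and the reversed past of $X$ are independent Brownian motions started from $X_t$. This conditional law does not involve $Y_t$, so $Y_t$ and $X$ are independent given $X_t$. Therefore the conditional law $\mathcal S$ of $Y$ given $X$ is a lift of $\Theta$.

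On functions of $y$ alone, $\mathcal M=\frac{\tau^2}2\Delta_y+\langle b(x,y),\nabla_y\rangle$ with $b$ smooth. Removing this drift and starting from $\mathrm{vol}\otimes\mathrm{vol}$ gives a diffusion whose second coordinate has law $\mathbf W^\tau$. By Girsanov's theorem, $\mathbf W^\sigma\mathcal S$ therefore has a density $\varrho\in L^2(\mathbf W^\tau)$. For bounded $U$, (A1) and Cauchy–Schwarz give
$$\mathbb E_{\mathbf R\mathcal S}U\le2\,\mathrm H(\mathbf R\mathcal S|\mathbf W^\sigma\mathcal S)+2\log\mathbb E_{\mathbf W^\tau}[\varrho\,e^{U/2}]\le2\,\mathrm H(\mathbf R|\mathbf W^\sigma)+\log\|\varrho\|_{L^2}^2+\log\mathbb E_{\mathbf W^\tau}e^U .$$
Subtracting the last term and taking the supremum over $U$ proves (ii). ∎

**Proof of (iii).** By (A2), $\mathrm d(\Phi_sF)(x)=\int\mathrm dF(y)\,\vec p_s(y,x)\,\mathrm{vol}(\mathrm dy)$, which gives $\Lambda(\Phi_s)\le e^{-K_0s}$. For the lower bound, apply (2.1) to $F=(f,0,\dots,0)$, with $f$ and $x$ as in (A.1). Since $\Phi_s|\nabla f|\le(\Phi_s|\nabla f|^2)^{1/2}$, we obtain $\Lambda(\Phi_s)^2\ge1-2K_0s+O(s^2)$. ∎

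### 2.5 Proof of Theorem 2.5

**Existence.** Apply Theorem 2.2 with $\sigma^2=2$. Let $s\mapsto Z_{s,\cdot}$ be the stationary $\Omega$-valued Markov process with semigroup $\mathcal S_s$. In the variable $s$, property (2.2) follows from the Markov property, reversibility and the lift property.

For the variable $t$, take bounded functions $G_1,\dots,G_m$ of the path on $[0,t]$, and put $G=\prod_jG_j(Z_{s_j,\cdot})$. The conditional expectation of $G$ given $Z_{s,\cdot}$ is built from the $G_j$ by taking products and applying the semigroup. By Theorem 2.2(ii), it depends only on the restriction of $Z_{s,\cdot}$ to $[0,t]$. The Markov property of $\mathbf W^\sigma$ then gives
$$\mathbb E[G\,f(Z_{s,t+r})]=\mathbb E[G\,\Phi_rf(Z_{s,t})],$$
which is (2.2) for $r>0$. Using $[t,1]$ instead gives the case $r<0$.

All horizontal and vertical sections are Brownian motions, so $\mathbb E\,\mathrm{dist}(Z_u,Z_v)^6\le C|u-v|^3$. Kolmogorov's criterion provides a continuous modification.

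**Positivity of $\Gamma_n$.** Let $Z$ have $n$ parameters, and take $r\in[0,1]^n$. For $I\subset\{1,\dots,n\}$, put $r_I=\sum_{k\in I}r_k$. Let $Z_I$ be the value of $Z$ at the point whose $k$-th coordinate is $r_k$ for $k\in I$ and $0$ otherwise. Then
$$\mathbb E[f(Z_I)f(Z_J)\mid Z_\emptyset]=\Phi_{r_{I\cap J}}\big(\Phi_{r_{I\setminus J}}f\cdot\Phi_{r_{J\setminus I}}f\big)(Z_\emptyset).\tag{2.12}$$
Indeed, if $k\in I\setminus J$, the points indexed by $\emptyset$ and $J$ lie in $\{v_k=0\}$. So (2.2) lets us replace $f(Z_I)$ by $\Phi_{r_k}f(Z_{I\setminus\{k\}})$. We remove in this way the indices of $I\setminus J$, then those of $J\setminus I$, and finally the common ones.

Consider the mean square of the rectangular increment,
$$\psi(r,x)=\mathbb E\Big[\Big(\sum_I(-1)^{|I|}f(Z_I)\Big)^2\,\Big|\,Z_\emptyset=x\Big].$$
By (2.12), it has a version that is smooth on $[0,1]^n\times\mathcal X$. This version is nonnegative and vanishes when any $r_k$ is zero. Only pairs with $I\cup J=\{1,\dots,n\}$ contribute to $\partial_{r_1}\cdots\partial_{r_n}\psi(0,x)$, and their sum is the right side of (2.3) with $g=f$. Hence
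$$2^n\,\Gamma_n(f,f)(x)=\lim_{r\to0}\frac{\psi(r,x)}{r_1\cdots r_n}\ge0 .$$

**The curvature inequality.** Take normal coordinates $\xi$ at $x$ whose first two axes are $e_1,e_2$. Put
$$m=n-1,\qquad z=\xi_1+i\xi_2,\qquad\kappa=\sec(e_1,e_2),\qquad\bar\kappa=\mathrm{Ric}(e_1,e_1)+\mathrm{Ric}(e_2,e_2).$$
Let $f$ be smooth and equal to $z^m$ near $x$, and set $f_r=\sum_{b\le n}(-r\Delta)^bf/b!$ for $r\ge0$. By (2.3), the Taylor coefficient of $r^n$ in $\Phi_r(|f_r|^2)(x)$ is $2^n\Gamma_n(f,\bar f)(x)/n!$. It is nonnegative by the previous step, applied to the real and imaginary parts of $f$. We now compute it with (A5).

The Euclidean Laplacian $\Delta_0$ annihilates $z^m$, and $\Delta_1$ preserves degree. So near $x$,
$$f_r=z^m+\sum_{b=1}^n\frac{(-r)^b}{b!}\,\Delta_0^{b-1}\Delta_1z^m+O\big((|\xi|+\sqrt r)^{m+3}\big).$$
Let $\langle\cdot\rangle_r$ be the mean under the Gaussian law $\mathcal N(0,2r\,\mathrm{Id})$, and put $c_r=\langle|z|^{2m}\rangle_r=m!\,(4r)^m$. Terms with $b\ge2$ have degree less than $m$ in $\xi$. Their products with $\bar z^m$ therefore average to zero under rotations of the $z$-plane. It follows that
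$$\Phi_r(|f_r|^2)(x)=\Big\langle|z|^{2m}\big(1-\tfrac1{12}\mathrm{Ric}(\xi,\xi)+\tfrac r6\mathrm{Scal}\big)\Big\rangle_r-2r\,\mathrm{Re}\langle\bar z^m\Delta_1z^m\rangle_r+O(r^{m+3/2}).$$

Since $\langle|z|^{2m}\mathrm{Ric}(\xi,\xi)\rangle_r=2r\,c_r(\mathrm{Scal}+m\bar\kappa)$, the first term equals $c_r(1-rm\bar\kappa/6)$.

For the second term, put $\zeta=e_1+ie_2$. Then
$$\Delta_1z^m=\tfrac13m(m-1)\,z^{m-2}\,\mathrm{Rm}(\zeta,\xi,\zeta,\xi)-\tfrac23m\,z^{m-1}\,\mathrm{Ric}(\zeta,\xi).$$
Write $\xi=\frac12(z\bar\zeta+\bar z\zeta)+\xi^\perp$. After multiplying by $\bar z^m$ and averaging over rotations, only the component $\frac12z\bar\zeta$ contributes. We have $\mathrm{Rm}(\zeta,\bar\zeta,\zeta,\bar\zeta)=-4\kappa$ and $\mathrm{Ric}(\zeta,\bar\zeta)=\bar\kappa$, so
$$\langle\bar z^m\Delta_1z^m\rangle_r=-\tfrac m3\,c_r\big((m-1)\kappa+\bar\kappa\big).$$

Altogether,
$$\Phi_r(|f_r|^2)(x)=c_r\Big(1+\frac{rm}2\Big(\bar\kappa+\frac43(m-1)\kappa\Big)\Big)+O(r^{m+3/2}).$$
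Nonnegativity of the coefficient of $r^{m+1}$ is exactly (2.4). ∎

## 3. Discussion

At small scales, blurred snapshots can be read as snapshots of blurred trajectories, with the same diffusivity and finite entropy, precisely when $\mathrm{Ric}\ge0$. In that case the contraction (1.2) is realized by a linear operator, which by data processing also decreases every other $f$-divergence from $\mathbf W^\sigma$. If the Ricci curvature is negative anywhere, a nonlinear operator such as $\mathcal G_s$ cannot be avoided, unless $\sigma$ is raised by the factor $1+|K_0|s+O(s^2)$.

### 3.1 Prospects for future work

**The critical diffusivity.** Theorem 2.4 does not decide the case $\tau=\Lambda(\Theta)\sigma$ for a general channel. There the field $A$ of Lemma 2.10 is only known to be measurable.

**More parameters.** For $n\ge3$ we have proved only necessary conditions. We do not know whether nonnegativity of $\Gamma_2,\dots,\Gamma_n$ is enough for a Brownian field with $n$ parameters to exist.

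**Nonsmooth state spaces.** Property (2.2) makes sense for any reversible Markov semigroup. It would be interesting to compare it with synthetic curvature bounds, in particular on the point clouds used in computations.

## Appendix A. Background on entropy and heat flow

**(A1) Relative entropy.** One has $\mathrm H(\alpha|\beta)=\sup_U\{\mathbb E_\alpha U-\log\mathbb E_\beta e^U\}$, the supremum being over bounded measurable $U$. Every Markov kernel $\mathcal S$ satisfies the data processing inequality $\mathrm H(\alpha\mathcal S|\beta\mathcal S)\le\mathrm H(\alpha|\beta)$.

**(A2) Heat flow on vector fields** ([10], [12, Chapter 7]). Identify vector fields with one-forms. The Hodge heat semigroup has a smooth kernel $\vec p_s(x,y):T_y\mathcal X\to T_x\mathcal X$, with $\vec p_s(x,y)^*=\vec p_s(y,x)$. It satisfies
$$\nabla\Phi_sf(x)=\int\vec p_s(x,y)\nabla f(y)\,\mathrm{vol}(\mathrm dy),\qquad\|\vec p_s(x,y)\|\le e^{-K_0s}\,p_s(x,y).$$

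**(A3) Curvature inequalities.** Bochner's formula reads $\Gamma_2(f,f)=|\nabla^2f|^2+\mathrm{Ric}(\nabla f,\nabla f)$. Choose $x$ and $f$ such that $\nabla f(x)$ is a unit vector attaining $K_0$ and $\nabla^2f(x)=0$. Then $\Gamma_2(f,f)(x)=K_0$, and Taylor expansion in $s$ gives
$$\frac{|\nabla\Phi_sf|^2(x)}{\Phi_s(|\nabla f|^2)(x)}=1-2K_0s+O(s^2).\tag{A.1}$$

Put $\mathrm{Ent}_\mu(g)=\mathbb E_\mu[g\log g]-\mathbb E_\mu g\,\log\mathbb E_\mu g$. If $\mathrm{Ric}\ge K>0$ and $g$ is smooth and positive, then [2, Theorem 5.5.2]
$$\mathrm{Ent}_{p_s(x,\cdot)}(g)\le\frac{1-e^{-2Ks}}{2K}\,\Phi_s\Big(\frac{|\nabla g|^2}g\Big)(x).$$
Letting $s\to\infty$ gives the corresponding inequality for $\mathrm{vol}$, with constant $1/(2K)$.

**(A4) Dirichlet forms** ([16, Chapter I], [2, Sections 1.2 and 5.2]). Let $\mu$ be a probability measure on a Polish space. Let $\mathcal E$ be a closable nonnegative symmetric form on a dense subspace $\mathcal C\ni1$ of $L^2(\mu)$, with $\mathcal E(1,1)=0$. Suppose that composition with any smooth 1-Lipschitz function preserves $\mathcal C$ and does not increase $\mathcal E$. Then the closure of $\mathcal E$ generates a strongly continuous symmetric semigroup $\mathcal S_s$, represented by Markov kernels that preserve $\mu$.

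If in addition $\mathrm{Ent}_\mu(F^2)\le\frac2K\mathcal E(F,F)$ on $\mathcal C$, then $\mathrm{Ent}_\mu(\mathcal S_s\varrho)\le e^{-2Ks}\,\mathrm{Ent}_\mu(\varrho)$ for every probability density $\varrho$.

**(A5) Expansions in normal coordinates** ([22, Chapter 3]). Use the convention $\mathrm{Rm}_{1212}=\sec(e_1,e_2)$, and evaluate all curvatures at the centre $x$. Then $\Delta=\Delta_0+\Delta_1+O(|\xi|^3)\,\partial^2+O(|\xi|^2)\,\partial$, where $\Delta_0$ is the Euclidean Laplacian and
$$\Delta_1=\tfrac13\,\mathrm{Rm}_{ikjl}\,\xi_k\xi_l\,\partial_i\partial_j-\tfrac23\,\mathrm{Ric}_{jk}\,\xi_k\,\partial_j .$$
As $r\to0$, up to an error of mass smaller than any prescribed power of $r$, the measure $p_r(x,\cdot)\,\mathrm{vol}$ is carried by the chart and has Lebesgue density
$$(4\pi r)^{-d/2}e^{-|\xi|^2/4r}\Big(1-\tfrac1{12}\mathrm{Ric}(\xi,\xi)+\tfrac r6\mathrm{Scal}+O\big((|\xi|+\sqrt r)^3\big)\Big).$$
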